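\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\Ps}{P_{\rm s}}
\newcommand{\Po}{P_{\rm o}}
\newcommand{\pig}{\pi^{\rm g}}
\newcommand{\range}[2]{[\![#1,#2]\!]}
\newcommand{\bp}{\noindent{\textbf{Proof.}}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Multipath Streaming Over Independent Links:\\ The Worst-Case Gap Between Static And Oracle Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far static request policies can be improved upon when a file of $N$ chunks is streamed over $K\ge 2$ independent links, in the model of Combes, Sidi and Elayoubi. For a pre-buffering time $B$, let $\Ps(B)$ be the starvation probability of the best policy without feedback, and $\Po(B)$ that of an oracle which knows all delays in advance. For arbitrary stationary Markovian links, any load and any integer $B$, we prove that
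\[
\Ps(KB)\le C_K\,(\log N)^{1-1/K}\,\Po(B)^{1/K}.
\]
We construct links, depending on $N$, which show that the factor $K$, the power $1/K$ and the power of $\log N$ are all optimal, even if the oracle is replaced by a greedy feedback policy. More generally, for fixed $K$ and $c$, the worst-case value of $\Ps(cB+K+1)^K/\Po(B)$ has order (i) $N^{\lceil K/c\rceil-1}$ for Markovian delays and $1\le c<K$, (ii) $(\log N)^{K-1}$ for Markovian delays and $c\ge K$, and (iii) $(\log N)^{K-1}$ for i.i.d.\ delays and $c>1$. Given the laws of the links, a one-pass algorithm finds a static policy whose starvation probability is within a factor $K^2$ of the best static one.
\end{abstract}

\section{Introduction}

A client streams a file of $N$ chunks over $K$ links with random delays. It waits for a pre-buffering time $B$ and then plays one chunk per unit of time. It starves if a chunk misses its deadline. A policy decides which link carries which chunk. A static policy makes all these decisions before the download starts, while an oracle makes them after seeing every delay. Policies that use feedback lie between the two.

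Combes, Sidi and Elayoubi~\cite{CSE} introduced this model and showed that static policies are order-optimal for fixed, light-tailed, i.i.d.\ delays. In the critical and overloaded regimes their lower bound for the oracle is a product of $K$ tail probabilities, and their upper bound for static policies is essentially a sum of $K$ tail probabilities. This suggests a general law of the form
\begin{equation}\label{eq:guess}
\text{oracle starvation probability}\ \gtrsim\ (\text{static starvation probability})^K .
\end{equation}
Such a law would cap the benefit of any feedback scheme or link predictor, without reference to a particular link model. It would be most useful for Markovian delays. That class covers almost any form of memory, and for it~\cite{CSE} gives upper bounds in a fast-variation limit but no matching lower bound.

For a single deadline, \eqref{eq:guess} follows by comparing quantiles. The difficulty is that there are $N$ deadlines. The oracle may starve only if several links are slow \emph{at the same time}, while a static policy starves if one link falls behind its plan \emph{at some time}. A union bound over deadlines loses a power of $N$, and the martingale arguments that avoid this loss are not available for general links.

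{\bf Our contribution}: We find the exact form of \eqref{eq:guess} for independent links, up to constants that depend on neither $N$, $B$ nor the links. The answer depends on the factor $c$ by which the static policy may lengthen the pre-buffering time. For stationary Markovian links the loss in \eqref{eq:guess} is $N^{K-1}$ at $c=1$. It drops by one power of $N$ at each of the points $c=K/(K-1),\dots,K/2$. At $c=K$ it becomes $(\log N)^{K-1}$, and no larger constant $c$ reduces it further. For i.i.d.\ delays the loss is $(\log N)^{K-1}$ as soon as $c>1$. We need no condition on the load, the tails of the delays or the mixing time.

The logarithm has a visible effect. For each large $N$ we construct finite-state links on which greedy feedback with pre-buffering time $3K$ starves with probability ${\cal O}((\log N)^{1-K})$. On the same links, every static policy with pre-buffering time $\sqrt N$ starves with probability at least $1/(32K)$.

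Section~\ref{sec:related} discusses earlier work and section~\ref{sec:model} gives the model. Section~\ref{sec:limits} contains the main theorem and the algorithm. The general inequalities are proved in section~\ref{sec:perf}, and the links that attain them are built in section~\ref{sec:cases}. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\subsection{Starvation and multipath delay analysis}
The closest work is~\cite{CSE}. We use its model, its distinction between static and oracle policies, and its counting bound for the oracle. Its optimality results fix the delay distributions and let $N$ grow. Our inequalities are uniform over the distributions and our examples depend on $N$, so the examples do not contradict those results.

Starvation on a single link is analysed in~\cite{Xu}. ParandehGheibi et al.~\cite{PMOS} bound the initial buffer needed with several Poisson servers. They use network coding, so that only the total number of received packets matters, as it does for the oracle. Fidler, Walker and Jiang~\cite{FWJ} compare fixed splitting of jobs among servers with a shared queue, under bounds on moment generating functions. We know of no earlier comparison between static and oracle streaming policies that is uniform over the laws of the links.

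\subsection{Product sets and envelopes}
A static policy succeeds on a product of $K$ sets of trajectories, which is called a rectangle in communication complexity. Set disjointness under product distributions has complexity about $N^{1/2}$ for two players~\cite{BFS} and about $N^{1-1/K}$ for a fixed number $K$ of players~\cite{DOR}. Our case $c=1$ does not use stationarity, and rests on the same fact: sparse independent sets rarely have a common point. The main new step here is to use stationarity to trade pre-buffering time for powers of $N$.

Passing from pointwise to sample-path envelopes over a geometric grid of times is standard in statistical network calculus~\cite{BBLO}. There the envelopes come from a traffic model. Here they must be extracted from the single fact that the oracle rarely starves.

\subsection{Tools}
Our algorithm is an instance of the local-ratio method of Bar-Yehuda and Even~\cite{BE}. Lemma~\ref{lem:quant} combines the conditioning used in L\'evy's symmetrization inequalities with the usual deletion of vertices of high degree in a hypergraph. Lemma~\ref{lem:sample} is a weak inequality of Manickam--Mikl\'os--Singhi type (see~\cite{AHS}), which we prove by the fourth moment method~\cite{Berger}. We also use Hoeffding's comparison theorem and the maximal ergodic inequality, both stated where they are needed.

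\section{The model}\label{sec:model}

\subsection{Basic Description}
There are $N\ge2$ chunks and $K\ge2$ links. We write $\range{a}{b}$ for the set of integers between $a$ and $b$, and $\NN=\{0,1,\dots\}$. The $\ell$-th request on link $k$ has delay $X_k(\ell)>0$. Define
\[
\tau_k(d)=\sum_{\ell=1}^d X_k(\ell),\qquad D_k(t)=\max\{d\ge0:\tau_k(d)\le t\},
\]
so that link $k$ can deliver $D_k(t)$ chunks by time $t$.

A policy $\pi\in\range1K^N$ assigns chunk $n$ to link $\pi_n$, and each link serves its chunks in increasing order. Let $d_k(n)$ be the number of chunks in $\range1n$ assigned to link $k$. Chunk $n$ is due at time $n+B$, so the starvation probability is
\[
P(\pi,B)=\PP\big[\exists k,n:\ D_k(n+B)<d_k(n)\big].
\]
It is non-increasing in $B$. We omit $N$ from the notation. We use three kinds of policies.
\begin{itemize}
\item \underline{Static policies}: $\pi$ is deterministic, and may depend on the laws of the links. The least starvation probability is $\Ps(B)$. Drawing $\pi$ independently of the delays cannot reduce it.
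\item \underline{Oracle policies}: $\pi$ is any function of the delays. The least starvation probability is $\Po(B)$.
\item \underline{The greedy policy} $\pig$: whenever a link is free, it is given the first chunk not yet requested. This uses only past deliveries, and $\Po(B)\le P(\pig,B)$.
\end{itemize}

\subsection{Assumptions}
\begin{assumption}[I.i.d.\ delays]\label{as:iid}
For each $k$, the delays $(X_k(\ell))_{\ell\ge1}$ are i.i.d.
\end{assumption}
\begin{assumption}[Markovian delays]\label{as:markov}
For each $k$ there are a stationary ergodic continuous-time Markov chain $S_k$ on a discrete space and a rate function $r\ge0$, with $\EE[r(S_k(0))]<\infty$, such that
\[
D_k(t)=\lfloor H_k(t)\rfloor,\qquad H_k(t)=\int_0^t r(S_k(u))\,du .
\]
\end{assumption}
\begin{assumption}[Independent links]\label{as:ind}
The $K$ delay sequences (in the Markovian case, the $K$ chains) are mutually independent.
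\end{assumption}

\subsection{Applicability of the model}
The links need not have the same law. Unlike~\cite{CSE}, we impose no moment condition in assumption~\ref{as:iid}. Our upper bounds use assumption~\ref{as:markov} only through the stationarity of the increments of $H_k$, so they hold for any stationary rate process. In contrast, all examples of section~\ref{sec:cases} have identically distributed links and bounded delays, and the Markovian ones have finitely many states.

Assumption~\ref{as:ind} cannot be removed. Let one symmetric two-state chain drive two links, with rates $(4,0)$ in one state and $(0,4)$ in the other. Then $\Po(0)=0$. For any given $B$, every static policy starves with probability at least $1/3$ if the chain is slow enough.

\section{Performance limits and algorithms}\label{sec:limits}

\subsection{Fundamental Limits}
For $c\ge1$, let $\Gamma_{\rm M}(N,c)$ be the smallest number $\Gamma$ such that
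\begin{equation}\label{eq:gamma}
\Ps(cB+K+1)^K\le \Gamma\,\Po(B)
\end{equation}
for all integers $B\ge0$ and all links satisfying assumptions~\ref{as:markov} and~\ref{as:ind}. Define $\Gamma_{\rm iid}(N,c)$ in the same way with assumptions~\ref{as:iid} and~\ref{as:ind}. Read from right to left, \eqref{eq:gamma} is a lower bound on the starvation probability of every policy. The term $K+1$ pays for rounding to whole chunks, and is needed only for i.i.d.\ delays.

Theorem~\ref{th:main} gives the order of both quantities. For two Markovian links, for instance, the loss is of order $N$ when $1\le c<2$ and of order $\log N$ when $c\ge2$. Statement (iii) says that in the Markovian case the whole gap is already achieved by greedy feedback.

\begin{theorem}\label{th:main}
Fix $K\ge2$ and $c\ge1$. The following holds for large $N$, with constants depending only on $K$ and $c$.

(i) For independent Markovian links,
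\[
\Gamma_{\rm M}(N,c)=\begin{cases}\Theta\big(N^{\lceil K/c\rceil-1}\big)&\text{if }1\le c<K,\\[2pt] \Theta\big((\log N)^{K-1}\big)&\text{if }c\ge K.\end{cases}
\]

(ii) For independent links with i.i.d.\ delays and $c>1$, $\Gamma_{\rm iid}(N,c)=\Theta\big((\log N)^{K-1}\big)$.

(iii) Statement (i) remains true if $\Po(B)$ is replaced by $P(\pig,B)$ in \eqref{eq:gamma}.

(iv) If the power $K$ in \eqref{eq:gamma} is replaced by a smaller one, then no finite $\Gamma$ exists, for either class of links.
\end{theorem}

\bp
The upper bounds are theorems~\ref{th:iid} and~\ref{th:markov} below, combined with monotonicity in $B$. We apply theorem~\ref{th:iid} with $\min(c,2)$, theorem~\ref{th:markov}(i) when $c\ge K$, and theorem~\ref{th:markov}(ii) with $j=\lceil K/c\rceil$ when $c<K$.

For the logarithmic lower bounds, take $\theta=1$ in proposition~\ref{prop:heavy} (with $B=0$) and in proposition~\ref{prop:scales} (with $B=3K$). In both cases $cB+K+1\le\sqrt N$ for large $N$. Letting $\theta\to0$ instead gives (iv).

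If $c<K$, then $j=\lceil K/c\rceil$ lies in $\range2K$ and $c(j-1)<K$. Hence, for a large enough constant $a$, the integer $B=(j-1)a+3K$ satisfies $cB+K+1\le K(a-2)$. Proposition~\ref{prop:dips} then gives the polynomial lower bound. Propositions~\ref{prop:dips} and~\ref{prop:scales} are stated for $\pig$, which proves (iii).
\ep

\subsection{Efficient Algorithms}
We obtain static policies from product sets. It suffices to find, for each link, a likely set of trajectories such that any combination of them delivers enough chunks in total. A trajectory of link $k$ means a realization of its delays or, in the Markovian case, of $H_k$.

\begin{lemma}\label{lem:rect}
For each $k$ let ${\cal R}_k$ be a measurable set of trajectories of link $k$. Suppose that every choice of one trajectory from each ${\cal R}_k$ satisfies $\sum_k D_k(n+B)\ge n$ for all $n\in\range1N$. Then $\Ps(B)\le\sum_k\PP[{\cal R}_k^c]$.
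\end{lemma}
\bp
We may assume that no ${\cal R}_k$ is empty. Let $m_k(n)$ be the minimum of $D_k(n+B)$ over ${\cal R}_k$. It is non-decreasing in $n$, and $\sum_k m_k(n)\ge n$. Since $\sum_k d_k(n-1)=n-1$, we can always assign chunk $n$ to a link with $d_k(n-1)<m_k(n)$. By induction $d_k(n)\le m_k(n)$ for all $k,n$. This policy does not starve when every trajectory lies in its set.
\ep

Applying this construction to the realized trajectories shows that the lower bound of~\cite[Theorem 1(i)]{CSE} is an equality:
\begin{equation}\label{eq:oracle}
\Po(B)=\PP\Big[\exists n\in\range1N:\ \sum_k D_k(n+B)<n\Big].
\end{equation}

The sets ${\cal R}_k$ of section~\ref{sec:perf} serve only for the analysis, because a nearly optimal static policy can be computed directly. Give each trajectory of each link the weight $w_k^0=1$. For $n=1,\dots,N$, let $L_k^n=\{D_k(n+B)\le d_k(n-1)\}$ be the event that chunk $n$ would be late on link $k$, and set
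\begin{align*}
\rho_k^n&=\EE[w_k^{n-1}\indic_{L_k^n}], & \pi_n&\in\arg\min_k\rho_k^n, & p_n&=\min_k\rho_k^n,\\
\delta_k^n&=(p_n/\rho_k^n)\,w_k^{n-1}\indic_{L_k^n}, & w_k^n&=w_k^{n-1}-\delta_k^n,
\end{align*}
with $0/0=1$. Each chunk thus goes to the link with the least risk not yet accounted for. If the law of each $D_k$ is given by $m$ traces, this takes ${\cal O}(KNm)$ arithmetic operations.

\begin{proposition}\label{prop:algo}
For any links, this policy satisfies $P(\pi,B)\le K^2\Ps(B)$.
\end{proposition}
\bp
We have $\EE[\delta_k^n]=p_n$ and $\sum_n\delta_k^n=1-w_k^N\le1$. If a chunk $n$ with $\pi_n=k$ is late, then $w_k^n=0$, so this sum equals $1$. Hence $P(\pi,B)\le K\sum_n p_n$.

Let $\pi'$ be any static policy, with counts $d'_k$. For each $n$ there is a link $k(n)$ with $d'_{k(n)}(n)>d_{k(n)}(n-1)$, and $\pi'$ starves on $L^n_{k(n)}$. The variable $\sum_n\delta^n_{k(n)}$ is therefore at most $K$, and vanishes unless $\pi'$ starves. Taking expectations, $\sum_np_n\le KP(\pi',B)$.
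\ep

\begin{remark}
Splitting chunks in proportion to the mean rates, as in~\cite{CSE}, cannot give a bound like \eqref{eq:gamma}. Let link $1$ have constant rate $2$, and let link $2$ be a slow symmetric ON-OFF link with rates $4$ and $0$. Then $\Po(0)=0$. For given $N$ and $B$, any static policy that uses link $2$ starves with probability at least $1/3$ if the chain is slow enough.
\end{remark}

\section{Performance evaluation}\label{sec:perf}

Throughout this section $T=N+B$, and $\epsilon$ is any positive number with $\epsilon\ge\Po(B)$. We prove each bound with $\epsilon$ in place of $\Po(B)$, and the result follows by taking the infimum over $\epsilon$.

\subsection{Quantile curves}
The next lemma attaches a deterministic curve $y_k$ to each link. Outside one exceptional set, a link stays high enough \emph{at all times} to complement the curves of the other links. The exceptional set is paid for only once, whatever the number of times. This is what produces the sharp power of $\log N$.

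\begin{lemma}\label{lem:quant}
Let ${\cal T}$ be a finite set, $a\in\RR^{\cal T}$, and $Y_1,\dots,Y_m$ independent random vectors in $\NN^{\cal T}$, with $m\ge2$. Let $p,q>0$ satisfy $p+q<1$ and
\[
\PP\Big[\exists u\in{\cal T}:\ \sum_kY_k(u)<a(u)\Big]\le p\,q^{m-1}.
\]
Then there are sets $E_k\subset\NN^{\cal T}$ and vectors $y_k\in\NN^{\cal T}$ such that, for all $k$ and all $u\in{\cal T}$:

(a) $\PP[Y_k\in E_k]\le p$;

(b) $\PP[Y_k\notin E_k,\ Y_k(u)<y_k(u)]\le q$;

(c) $z(u)+\sum_{l\ne k}y_l(u)\ge a(u)$ for every $z\in\NN^{\cal T}\setminus E_k$;

(d) $\sum_l y_l(u)\ge a(u)$.
\end{lemma}
\bp
Let $\phi_k(z)$ be the probability of the displayed event when $Y_k$ is replaced by $z$. Set $E_k=\{z:\phi_k(z)\ge q^{m-1}\}$. Markov's inequality gives (a). Since $\PP[Y_k\notin E_k]>q$, there is a least integer $y_k(u)$ with
\[
\PP[Y_k\notin E_k,\ Y_k(u)\le y_k(u)]\ge q,
\]
and (b) follows from minimality. If the inequality in (c) fails for some $z$ and $u$, then $\phi_k(z)\ge\prod_{l\ne k}\PP[Y_l(u)\le y_l(u)]\ge q^{m-1}$, so $z\in E_k$. This proves (c). Finally, some $z\notin E_1$ has $z(u)\le y_1(u)$, and (c) applied to this $z$ gives (d).
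\ep

\subsection{Performance for i.i.d.\ delays}
We apply lemma~\ref{lem:quant} on a geometric grid of times, and extrapolate linearly from each grid point. The extrapolation is justified by exchangeability: if the average of $d$ delays is large, then with constant probability so is the average of the first $m$.

\begin{lemma}\label{lem:sample}
Let $1\le m<d\le2m$. Draw $m$ out of $d$ real numbers uniformly without replacement. With probability at least $\frac1{20}(1-m/d)^2$, their average is at least the average of all $d$ numbers.
\end{lemma}
\bp
Center the numbers, and let $\mu_2,\mu_4$ be the averages of their squares and fourth powers. We may assume $\mu_2>0$, and we have $\mu_4\le d\mu_2^2$. The sum $Z$ of the sample has mean $0$, and $\EE[Z^2]=m\mu_2\frac{d-m}{d-1}$.

By~\cite[Theorem 4]{Hoeffding}, the expectation of a continuous convex function of the sum is at most its value for sampling with replacement. Hence $\EE[Z^4]\le m\mu_4+3m^2\mu_2^2\le5m^2\mu_2^2$. The H\"older and Cauchy--Schwarz inequalities give
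\[
\frac{\EE[Z^2]^3}{\EE[Z^4]}\le\EE[|Z|]^2=4\,\EE[\max(Z,0)]^2\le4\,\EE[Z^2]\,\PP[Z>0],
\]
and the claim follows.
\ep

\begin{theorem}\label{th:iid}
Let assumptions~\ref{as:iid} and~\ref{as:ind} hold. Let $1<c\le2$, $\gamma=\sqrt c$ and $J=1+\log_\gamma N$. For all $B\ge0$,
\[
\Ps(cB+K+1)\le\frac{650\,K}{(\gamma-1)^2}\,J^{1-1/K}\,\Po(B)^{1/K}.
\]
\end{theorem}
\bp
Set $q=(\epsilon/J)^{1/K}$ and $p=Jq=J^{1-1/K}\epsilon^{1/K}$, so that $pq^{K-1}=\epsilon$. We may assume $p<1/2$. Let ${\cal T}$ be the set of numbers $\gamma^{-i}T$, $i\in\NN$, that are at least $B+1$. Since $T/(B+1)\le N$, we have $|{\cal T}|\le J$. By \eqref{eq:oracle}, lemma~\ref{lem:quant} applies with $Y_k=D_k$ and $a(u)=\lfloor u-B\rfloor$. By (a) and (b), the event
\[
{\cal A}_k=\{\exists u\in{\cal T}:\ D_k(u)<y_k(u)\}
\]
has probability at most $p+Jq=2p$.

Fix $k$. Consider the pairs $(d,u)\in\NN\times{\cal T}$ for which $m=y_k(u)$ satisfies $m\ge1$ and $\lfloor\gamma m\rfloor\le d\le2m$. Call such a pair \emph{violated} if $\tau_k(d)/d>u/m$, and let ${\cal F}_k$ be the event that some pair is violated. On ${\cal F}_k$, select the violated pair with the largest $d$, breaking ties by the smallest $u$.

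The event that a given pair $(d,u)$ is selected depends only on $(\tau_k(d'))_{d'\ge d}$. Conditionally on it, the first $d$ delays are therefore exchangeable. Either $d=m$, or $d-m\ge\max(1,\lfloor(\gamma-1)m\rfloor)\ge(\gamma-1)m/2$ and lemma~\ref{lem:sample} applies. In both cases, with conditional probability at least $\kappa=(\gamma-1)^2/320$,
\[
\tau_k(m)/m\ge\tau_k(d)/d>u/m .
\]
This implies $D_k(u)<m$, so that ${\cal A}_k$ occurs. Summing over the pairs, $\kappa\,\PP[{\cal F}_k]\le\PP[{\cal A}_k]$. The set ${\cal R}_k=({\cal A}_k\cup{\cal F}_k)^c$ thus satisfies $\PP[{\cal R}_k^c]\le2p(1+1/\kappa)\le650p/(\gamma-1)^2$.

Take one trajectory from each ${\cal R}_k$, and let $t=n+cB+K+1$ with $n\in\range1N$. If $t\ge T$, then $\sum_kD_k(t)\ge\sum_ky_k(T)\ge N$ by (d). Otherwise, since $t\ge c(B+1)$, there is $u\in{\cal T}$ with $\gamma u\le t\le cu$. No pair is violated, so $D_k(t)\ge\lfloor t\,y_k(u)/u\rfloor$ for all $k$. By (d),
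\[
\sum_kD_k(t)>\frac tu\,(u-B-1)-K\ge t-c(B+1)-K\ge n-1 .
\]
The left side is an integer, so it is at least $n$. Lemma~\ref{lem:rect} completes the proof.
\ep

\subsection{Performance for Markovian delays}
Exchangeability is now lost, and stationarity takes its place. The idea behind statement (i) is to cut $[0,t]$ into $K$ pieces, which the links traverse in cyclically shifted orders, so that link $k$ ends with piece $k$. Only the last piece of each link has to be controlled for all $t$ at once, and lemma~\ref{lem:quant}(c) does this. When we sum over the links, the unknown curves $y_k$ cancel and each piece costs $B$. The cut is chosen at random so that it avoids the exceptional sets.

\begin{theorem}\label{th:markov}
Let assumptions~\ref{as:markov} and~\ref{as:ind} hold, and let $B\ge0$ be an integer.

(i) With $J=2+\log_2N$,
\[
\Ps(KB)\le16K^4\,J^{1-1/K}\,\Po(B)^{1/K}.
\]

(ii) For every $j\in\range2K$,
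\[
\Ps(KB/j)\le16K^4\,N^{(j-1)/K}\,\Po(B)^{1/K}.
\]
\end{theorem}
\bp
For $x\in\NN$ define the vector $D_k^x$ by $D_k^x(u)=\lfloor H_k(x+u)-H_k(x)\rfloor$, $u\in\range0T$. The sequence $(D_k^x)_{x\ge0}$ is stationary, and $D_k^0=D_k$ on $\range0T$. The integer part is superadditive, so for integers $0=x_0\le\dots\le x_r=t\le T$,
\begin{equation}\label{eq:super}
D_k(t)\ge\sum_{i=1}^rD_k^{x_{i-1}}(x_i-x_{i-1}).
\end{equation}

(i) Set $q=(\epsilon/J)^{1/K}$ and $p=Jq$. We may assume $p<1/2$. Apply lemma~\ref{lem:quant} with ${\cal T}=\range0T$, $Y_k=D_k^0$ and $a(u)=u-B$.

\emph{Step 1: random cuts.} Fix a link $k$ and a trajectory of this link. For integers $0\le x\le x'\le T$ define
\[
e_x=\indic\{D_k^x\in E_k\},\qquad s_{x,x'}=\indic\{D_k^x\notin E_k,\ D_k^x(x'-x)<y_k(x'-x)\}.
\]
A \emph{cut} of $t\in\range{B+1}T$ is a vector $(u_1,\dots,u_K)\in\NN^K$ with sum $t$. Write $x_i=u_1+\dots+u_i$ and $x_0=0$. The cut is \emph{good} for link $k$ if $e_{x_i}=0$ for $0\le i\le K-1$, and $s_{x_{i-1},x_i}=0$ for $1\le i\le K-1$. For a good cut, \eqref{eq:super} and lemma~\ref{lem:quant}(c) give
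\begin{equation}\label{eq:good}
D_k(t)\ge\sum_{i=1}^{K-1}y_k(u_i)+u_K-B-\sum_{l\ne k}y_l(u_K).
\end{equation}

For a uniformly random cut, $\{x_1,\dots,x_{K-1}\}$ is a uniform multiset of size $K-1$ in $\range0t$. There are $\binom{t+r}{r}$ multisets of size $r$. Hence it contains a given point with probability $\frac{K-1}{t+K-1}\le\frac{K-1}{t+1}$. It contains a given pair, counted with multiplicity, with probability at most $K^2/(t+1)^2$. The probability that the cut is not good is therefore at most
\begin{equation}\label{eq:bad}
e_0+\frac{K-1}{t+1}\sum_{x\le t}e_x+\frac K{t+1}\sum_{x\le t}s_{0,x}+\frac{K^2}{(t+1)^2}\sum_{x\le x'\le t}s_{x,x'}\ \le\ K\alpha+\beta .
\end{equation}
Here $\alpha=\max_{t\in\range0T}\frac1{t+1}\sum_{x\le t}e_x$, and $\beta$ is the maximum over $t\in\range{B+1}T$ of the sum of the two terms involving $s$.

\emph{Step 2: the sets ${\cal R}_k$.} Now let the trajectory be random. The maximal ergodic inequality~\cite{Durrett} states that a stationary nonnegative sequence $(Z_x)$ satisfies $\PP[\sup_t\frac1{t+1}\sum_{x=0}^tZ_x>\lambda]\le\EE[Z_0]/\lambda$ for all $\lambda>0$. With (a), it gives $\PP[\alpha>\lambda]\le p/\lambda$.

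The numbers $t+1$, for $t\in\range{B+1}T$, are covered by at most $J$ intervals $(M/2,M]$ with $M$ a power of $2$. On such an interval, the two terms involving $s$ sum to at most
\[
\frac{2K}M\sum_{x<M}s_{0,x}+\frac{4K^2}{M^2}\sum_{x\le x'<M}s_{x,x'},
\]
where all indices are at most $T$. By (b) and stationarity, this has expectation at most $(2K+4K^2)q\le5K^2q$. Thus $\EE[\beta]\le5K^2Jq=5K^2p$. Define
\[
{\cal R}_k=\Big\{\alpha\le\frac1{2K^2},\ \ \beta<\frac1{2K},\ \ s_{0,T}=0\Big\}.
\]
Then $\PP[{\cal R}_k^c]\le2K^2p+10K^3p+q\le16K^3p$.

\emph{Step 3: cancellation.} Take one trajectory from each ${\cal R}_k$, and let $t=n+KB$ with $n\in\range1N$. On ${\cal R}_k$ we have $e_0=s_{0,T}=0$, so $D_k(T)\ge y_k(T)$. If $t\ge T$, then (d) gives $\sum_kD_k(t)\ge N$.

Otherwise, draw a uniform cut $(u_1,\dots,u_K)$ of $t$. Each rotation $(u_{k+1},\dots,u_K,u_1,\dots,u_k)$ is also uniform. By \eqref{eq:bad}, it fails to be good for link $k$ with probability less than $1/K$. So there is a cut whose $k$-th rotation is good for link $k$, for every $k$. Summing \eqref{eq:good} over the links,
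\[
\sum_kD_k(t)\ge\sum_k\sum_{i\ne k}y_k(u_i)+\sum_k(u_k-B)-\sum_k\sum_{l\ne k}y_l(u_k)=t-KB=n .
\]
Lemma~\ref{lem:rect} gives $\Ps(KB)\le16K^4p$, which is (i).

\medskip
(ii) Let $T_i=2^{-i}T$. We call $i\in\NN$ a \emph{scale} if $T_i\ge B+1$. For each scale set $M_i=2^{-i}N$ and $q_i=(M_i^{j-1}\epsilon)^{1/K}$. Then $1\le T_i-B\le M_i$, and
\[
\sum_iq_i\le\frac{q_0}{1-2^{-1/K}}\le2Kq_0 .
\]
We may assume $q_0<1/2$. In the first two steps we fix a scale $i$ and write $q=q_i$.

\emph{Step 1: groups of $j$ links.} For $u\in\range0{T_i}$, let $y_k(u)$ be the least integer with $\PP[D_k(u)\le y_k(u)]\ge q$. Set $\psi(u)=\sum_ky_k(u)-u$, so that $\psi(0)=0$. Consider the $K$ groups of $j$ cyclically consecutive links, counted with multiplicity if $j=K$. Each link lies in exactly $j$ groups. Let ${\cal T}=\range{B+1}{T_i}$. For each group $G$,
\[
\PP\Big[\exists u\in{\cal T}:\ \sum_{k\in G}D_k(u)<u-B-\sum_{l\notin G}y_l(u)\Big]\le\frac{\epsilon}{q^{K-j}}=q\Big(\frac q{M_i}\Big)^{j-1}.
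\]
Indeed, condition on the links of $G$ and take the first such $u$. With probability at least $q^{K-j}$, all other links have $D_l(u)\le y_l(u)$, and then the oracle starves.

Apply lemma~\ref{lem:quant} to the links of $G$, with $(q,q/M_i)$ in place of $(p,q)$, and call the resulting vectors $h_{k,G}$. Say that $x\in\NN$ is \emph{regular} for link $k$ if $D_k^x(u)\ge h_{k,G}(u)$ for all $u\in{\cal T}$ and all groups $G$ containing $k$. By (a), (b), stationarity and $|{\cal T}|\le M_i$, this fails with probability at most $2jq$.

Suppose that $x$ is regular for all links. Then $\sum_{k\in G}D_k^x(u)+\sum_{l\notin G}y_l(u)\ge u-B$ for all $G$ and all $u\in\range0{T_i}$. This follows from (d) if $u>B$, and is trivial otherwise. Summing over the groups and dividing by $j$,
\begin{equation}\label{eq:group}
\sum_kD_k^x(u)\ge u-\frac KjB-\Big(\frac Kj-1\Big)\psi(u).
\end{equation}

\emph{Step 2: compensating for $\psi$.} Let $v$ maximize $\psi$ on $\range0{T_i/(2K)}$, so that $\psi(v)\ge0$. Let $v'$ be the least element of $\range0{T_i}$ with $\psi(v')>\psi(v)$, or $v'=\infty$ if there is none. Then $v'>T_i/(2K)$. Starting at time $0$, place $K$ consecutive intervals of length $v$, followed by as many intervals of length $v'$ as fit in $[0,T_i]$. There are at most $3K$ intervals.

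Let ${\cal R}_{k,i}$ be the event that, for each of these intervals $[x,x']$, we have $D_k^x(x'-x)\ge y_k(x'-x)$ and $x'$ is regular for link $k$. Then $\PP[{\cal R}_{k,i}^c]\le3K(1+2K)q_i$.

Take one trajectory from each ${\cal R}_{k,i}$, and an integer $t\in(T_i/2,T_i]$. Let $x$ be the last endpoint not exceeding $t$, and $u=t-x$. Then $x\ge Kv$. Also $u<v'$, so $\psi(u)\le\psi(v)$. By \eqref{eq:super} and \eqref{eq:group},
\begin{equation}\label{eq:scale}
\sum_kD_k(t)\ge x+K\psi(v)+u-\frac KjB-\Big(\frac Kj-1\Big)\psi(v)\ge t-\frac KjB .
\end{equation}

\emph{Step 3: all scales.} The curves of scale $0$ satisfy $\sum_ky_k(T)\ge N$, since otherwise the oracle would starve with probability at least $q_0^K>\epsilon$. Using these curves, define ${\cal R}_k=\{D_k(T)\ge y_k(T)\}\cap\bigcap_i{\cal R}_{k,i}$. Then
\[
\PP[{\cal R}_k^c]\le q_0+6K^2(1+2K)q_0\le16K^3q_0 .
\]
Take one trajectory from each ${\cal R}_k$, and let $t=n+\lfloor KB/j\rfloor\ge B+1$ with $n\in\range1N$. If $t\ge T$, then $\sum_kD_k(t)\ge N$. Otherwise $t\in(T_i/2,T_i]$ for some scale $i$, and \eqref{eq:scale} gives $\sum_kD_k(t)>n-1$. Lemma~\ref{lem:rect} yields $\Ps(\lfloor KB/j\rfloor)\le16K^4q_0$, which implies (ii).
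\ep

\section{Case Studies}\label{sec:cases}
We now build links that attain the bounds of section~\ref{sec:perf}. In each example the $K$ links are independent and identically distributed. We write $C_K$ for constants that depend only on $K$.

\subsection{Links with truncated Pareto delays}
Here long delays are about equally likely to cause harm on each of $\log N$ time scales. One of them is enough to defeat a static policy. The oracle is defeated only if all links are slow on the same scale.

\begin{proposition}\label{prop:heavy}
For all $N\ge9$ and $\theta\in(0,1]$, there are links with bounded i.i.d.\ delays such that
\[
\Po(0)\le C_K\,\theta^K(\log N)^{1-K},\qquad \Ps(\sqrt N)\ge\theta/64 .
\]
\end{proposition}
\bp
Let $q=\theta/(16\ln N)$. Each delay has the law of $1/8+Z$, where $0\le Z\le3N$ and $\PP[Z>x]=q/\max(1,x)$ for $0\le x<3N$. Then $\EE[Z]=q(1+\ln3N)\le1/8$, and $\EE[\min(Z,m)^2]\le2qm$ for all $m>0$.

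Suppose that $\sum_kD_k(n)<n$, and let $m$ be the power of $2$ with $m/2<n\le m$. Then $\tau_k(m)>m/2$ for every $k$. On a given link, this forces a sum of $m$ independent copies of $\min(Z,m)$ to exceed $3m/8$. This sum has mean at most $m/8$ and variance at most $2qm^2$, so Chebyshev's inequality bounds the probability by $32q$. By \eqref{eq:oracle} and a union bound over $m$, we get $\Po(0)\le(2+\log_2N)(32q)^K$.

Under a static policy the $N$ chunks have independent delays, and chunk $n$ is late if its own delay exceeds $n+\sqrt N$. Since $\sum_{n=1}^N(n+\sqrt N)^{-1}\ge\frac12\ln N$, starvation has probability at least $1-e^{-\theta/32}\ge\theta/64$.
\ep

\subsection{Periodic links}
The Markovian examples are easiest to describe with periodic rates. A \emph{periodic link} has finitely many types. Type $i$ has a probability, a period $T_i$, and a $T_i$-periodic step function $r_i\ge1/(2K)$. The link draws a type $i$ and a phase $U$, uniform over one period. It then delivers an amount of data $H(t)=\int_0^tr_i(U+u)\,du$ by time $t$. The next lemma turns such links into Markovian ones.

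\begin{lemma}\label{lem:periodic}
Let $H_1,\dots,H_K$ be independent copies of a periodic link. Let $B,B'\ge0$ and $\eta>0$. There are independent, identically distributed, finite-state Markovian links for which
\[
P(\pig,B+3K)\le\PP\Big[\exists n\in\range1N:\ \sum_kH_k(n+B+K)<n+K\Big]+\eta
\]
and, for every static policy $\pi$ and every $k$,
\[
P(\pi,B')\ge\PP\big[\exists n\in\range1N:\ H_k(n+B')\le d_k(n)-1\big]-\eta .
\]
\end{lemma}
\bp
Discard types of probability zero, and let $M$ be a large integer. The states are the pairs $(i,v)$ with $v\in\mathbb Z/M\mathbb Z$, and the data rate in state $(i,v)$ is $r_i(vT_i/M)$. Let $\nu$ be the law under which $i$ has the type distribution and $v$ is independent and uniform. The chain jumps from $(i,v)$ to $(i,v+1)$ at rate $M/T_i$, and is redrawn from $\nu$ at rate $1/M$. It is irreducible, and both kinds of jumps preserve $\nu$.

Start the chain at the type of the periodic link, with $v=\lfloor MU/T_i\rfloor$. This state has law $\nu$. Consider the time interval $[0,N+B+B'+K]$ and let $M\to\infty$. The probability of a redraw in this interval tends to $0$. By the law of large numbers for the Poisson process, the distance modulo $T_i$ between $vT_i/M$ and $U+t$ tends to $0$ in probability, uniformly on the interval. Without a redraw, the two data rates differ only when $U+t$ is within this distance of a jump of $r_i$. So for large $M$, with probability at least $1-\eta$, the Markovian links $\tilde H_k$ satisfy $|\tilde H_k-H_k|\le1/K$ on the whole interval, for all $k$. We work on this event.

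If $H_k(n+B')\le d_k(n)-1$, then $\tilde H_k(n+B')<d_k(n)$ and $\pi$ starves. This gives the second claim.

For the first, let $t=n+B+K$. If $\sum_kH_k(t)\ge n+K$, then $\sum_k\lfloor\tilde H_k(t)\rfloor\ge n$. The greedy policy keeps all links busy until it requests chunk $n$, so it has requested this chunk by time $t$. All data rates are at least $1/(2K)$, so the chunk arrives by time $t+2K=n+B+3K$.
\ep

\subsection{Links with a brief slowdown}
Each link falls $a$ chunks behind, once per period, and then catches up. Feedback needs a reserve only for the slowdowns that overlap. A static policy needs a separate reserve for each link, which explains the factor $K$.

\begin{proposition}\label{prop:dips}
Let $j\in\range2K$, let $a\ge2$ be an integer, and let $N\ge16K^2a$. There are finite-state Markovian links such that
\[
P\big(\pig,(j-1)a+3K\big)\le(4K^2a)^j\,N^{1-j},\qquad \Ps\big(K(a-2)\big)\ge\frac1{2K}.
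\]
\end{proposition}
\bp
Let $\xi$ be the $N$-periodic function with $\xi(x)=\max(0,a-|x|/(2K))$ for $|x|\le N/2$. Use a single type, with period $N$ and rate $1/K-\xi'\ge1/(2K)$. Then
\[
H_k(t)=t/K-\xi(U_k+t)+\xi(U_k),\qquad\PP[\xi(U_k+t)>0]=4Ka/N .
\]
Let $B=(j-1)a$ and $t=n+B+K$. If at most $j-1$ links have $\xi(U_k+t)>0$, then $\sum_kH_k(t)\ge t-B=n+K$. The first probability in lemma~\ref{lem:periodic} is thus at most $N\binom Kj(4Ka/N)^j$, which is strictly less than $(4K^2a)^jN^{1-j}$.

Let $B'=K(a-2)$, and fix a static policy. Since $\sum_kd_k(n)=n$, some link $k$ has $d_k(n)\ge n/K$ for at least $N/K$ values of $n$. With probability at least $1/K$, one of these values puts $U_k+n+B'$ within $1/2$ of a multiple of $N$. If also $\xi(U_k)=0$, then
\[
H_k(n+B')\le\frac{n+B'}K-a+\frac1{4K}\le d_k(n)-1 .
\]
The second probability in lemma~\ref{lem:periodic} is thus at least $1/K-4Ka/N\ge3/(4K)$. It remains to take $\eta$ small.
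\ep

\subsection{Links with many time scales}
For the logarithm we need a stationary link with $\log N$ disjoint ways of being slow, such that links which are slow in different ways rarely starve the client together. A link of type $i$ will be congested half of the time, on a time scale $T_i$. While congested, it exceeds the rate $1/K$ by a small margin $g_i$, except during one short dip. Both $T_i$ and $g_i$ grow geometrically with $i$. A link of a high type then rarely dips before a link of a low type has recovered, and its larger margin usually absorbs the dips of the latter.

\begin{proposition}\label{prop:scales}
Let $N$ be large enough in terms of $K$, and let $\theta\in(0,1]$. There are finite-state Markovian links such that
\[
P(\pig,3K)\le C_K\,\theta^K(\log N)^{1-K},\qquad\Ps(\sqrt N)\ge\frac\theta{32K}.
\]
\end{proposition}
\bp
Let $J=\lfloor\frac16\log_2N\rfloor$. For $i\in\range1J$ define
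\[
T_i=2^{i-J}N,\qquad g_i=2^{i-2J},\qquad a_i=g_iT_i,\qquad\ell_i=2Ka_i .
\]
Then $N^{5/6}\le T_i\le N$ and $a_i\ge4\sqrt N$. For large $N$ we also have $\ell_i/T_i\le2K2^{-J}\le1/16$.

Type $0$ has probability $1-\theta$ and constant rate $4$. Type $i\in\range1J$ has probability $\theta/J$, period $T_i$, and rate
\[
r_i(x)=\begin{cases}1/(2K)&\text{if }0\le x\le\ell_i\quad\text{(the dip)},\\ 1/K+g_i&\text{elsewhere on }|x|\le T_i/4,\\ 4&\text{if }T_i/4<|x|\le T_i/2.\end{cases}
\]
A link of type $i\ge1$ has three properties.
\begin{itemize}
\item[(A)] If $t\ge T_i$, then $H(t)\ge2T_i\lfloor t/T_i\rfloor\ge t$.
\item[(B)] If $t\le T_i$, then $H(t)\ge t/K-a_i$.
\item[(C)] If the link meets no dip during $[0,t]$, then $H(t)\ge t/K+g_it$.
\end{itemize}

\emph{The greedy policy.} Let ${\cal E}$ be the event that $\sum_kH_k(t)<t$ for some $t>0$. Condition on the types $i_1,\dots,i_K$. If one of them is $0$, then ${\cal E}$ is impossible. Otherwise let $i_-$ and $i_+$ be the smallest and largest types, and $\Delta=i_+-i_-$. We claim that, on ${\cal E}$, some link $k$ meets a dip during $[0,w_k]$, where
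\[
w_k=\min\big(T_{i_-},\ Ka_{i_k}/g_{i_+}\big).
\]
Let $t$ satisfy $\sum_kH_k(t)<t$. By (A), $t<T_{i_-}$. Take a link of type $i_+$; for this link $w_k=T_{i_-}$. If it meets a dip during $[0,t]$, the claim holds. If not, it delivers at least $t/K+g_{i_+}t$ by (C). Some other link $k$ then has $H_k(t)<t/K-g_{i_+}t/K$. By (C) this link meets a dip during $[0,t]$, and by (B) we have $t<Ka_{i_k}/g_{i_+}$. The claim follows.

The probability that link $k$ meets a dip during $[0,w_k]$ is at most
\[
\frac{w_k+\ell_{i_k}}{T_{i_k}}\le K\min\big(2^{i_--i_k},2^{i_k-i_+}\big)+2K2^{-J}\le3K\,2^{-\Delta/2}.
\]
At most $J(\Delta+1)^K$ tuples of types have a given $\Delta$. Therefore
\[
\PP[{\cal E}]\le3K^2\Big(\frac\theta J\Big)^KJ\sum_{\Delta\ge0}(\Delta+1)^K2^{-\Delta/2}\le C_K\,\theta^KJ^{1-K}.
\]
This bounds the first probability in lemma~\ref{lem:periodic} for $B=0$.

\emph{Static policies.} For large $N$ we can choose, for each $i\in\range1J$, a chunk $n_i\in\range1N$ whose deadline $t_i=n_i+\sqrt N$ lies in $[T_i/8,T_i/4]$. Fix a static policy. Some link $k$ has $d_k(n_i)\ge n_i/K$ for at least $J/K$ values of $i$.

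Let $i$ be one of these values. Suppose that link $k$ has type $i$ and phase $U_k\in[\ell_i-t_i,0]$. This has probability $(\theta/J)(t_i-\ell_i)/T_i\ge\theta/(16J)$. The window $[U_k,U_k+t_i]$ then contains the dip and lies in $[-T_i/4,T_i/4]$, so
\[
H_k(t_i)\le\frac{t_i}K+g_it_i-a_i\le\frac{n_i}K+\sqrt N-\frac34a_i\le d_k(n_i)-1 .
\]
These events are disjoint for distinct $i$. The second probability in lemma~\ref{lem:periodic}, for $B'=\sqrt N$, is thus at least $\theta/(16K)$. Taking $\eta$ small gives both claims.
\ep

\section{Conclusion}\label{sec:conclusion}
On independent stationary links, whatever any policy achieves with an integer pre-buffering time $B$, a static policy achieves with $KB$, up to a $K$-th root and a factor ${\cal O}((\log N)^{1-1/K})$ in the starvation probability. None of these three losses can be reduced, even against greedy feedback on finite-state links. For a factor $1\le c<K$ the loss is polynomial in $N$, with an exponent that we have determined. For i.i.d.\ delays any factor $c>1$ is enough for the logarithmic loss, up to an additive $K+1$ in the pre-buffering time. We have not determined the order of $\Gamma_{\rm iid}(N,1)$, nor the best dependence of the constants on $K$.

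\begin{table}[!htbp]
\begin{center}
\begin{tabular}{|l l|}
\hline
$N$, $K$, $B$ & number of chunks, number of links, pre-buffering time\\
$T$ & last deadline, $N+B$\\
$d_k(n)$ & number of chunks in $\range1n$ assigned to link $k$\\
$\tau_k(d)$ & time needed by link $k$ to deliver $d$ chunks\\
$D_k(t)$, $H_k(t)$ & whole chunks, and amount of data, delivered by time $t$\\
$D_k^x(u)$ & integer part of the data delivered during $[x,x+u]$\\
$\Ps$, $\Po$ & least starvation probability of static and oracle policies\\
$\pig$ & greedy feedback policy\\
$c$ & factor applied to the pre-buffering time of the static policy\\
$\Gamma_{\rm M}$, $\Gamma_{\rm iid}$ & best constants in \eqref{eq:gamma}\\
${\cal R}_k$ & set of trajectories of link $k$ in lemma~\ref{lem:rect}\\
$y_k$, $E_k$ & quantile curve and exceptional set of link $k$\\
\hline
\end{tabular}
\end{center}
\caption{Notation}
\end{table}

\end{document}
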